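# On a Short Proof That Recognition of 3-D Objects Is Learnable

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edelman [1] showed that recognition of an object with $k$ features is PAC learnable from a number of examples linear in $k$. His argument rests on Haussler's theory of capacities [2], [3]. This note gives a short, self-contained proof that computes no capacities. It assumes that views have bounded coordinates and that the loss is the mean absolute coordinate error, the metric of Haussler's free products. With correspondence, the dimension term in the sample size falls from $6k$ to $3$. Without correspondence, it falls from $nk$ to $k$, provided, as in [1], that each of the $n$ receptors has combinatorial dimension at most $k$ and that the usual measurability condition holds.**

***Index Terms*—Combinatorial dimension, Jensen's inequality, object recognition, PAC learning, sample size.**

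## I. Introduction

### A. Background

A model of an object that fits the views already seen is useful only if it also fits the views still to come. How many views are enough to guarantee this depends on the representation. Edelman [1] answered the question for objects made of $k$ localized features by appealing to a general theory of learning. The present note derives his answer directly. It first recalls the result and the available routes to it, then gives the proof, and finally treats the learning rule and some variants of the model.

Let $\mathcal F$ be a family of functions from $X$ into a metric space $(Y,d_Y)$. The *loss* of $f$ on an *example* $z=(x,y)$ is $L_f(z)=d_Y(f(x),y)\in[0,M]$. Let $z_1,\dots,z_m$ be drawn independently from an arbitrary distribution $D$ on $X\times Y$, and write

$$er(f)=\mathbf E\,L_f(z_1),\qquad \widehat{er}(f)=\frac1m\sum_{j=1}^m L_f(z_j),\qquad d_\nu(r,s)=\frac{|r-s|}{\nu+r+s}.$$

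Throughout, $\nu>0$ and $0<\alpha,\delta<1$.

**Definition** *(after Haussler [2]):* A sample is *$(\alpha,\nu)$-faithful* if $d_\nu(\widehat{er}(f),er(f))\le\alpha$ for every $f\in\mathcal F$. A rule that maps samples to hypotheses $\hat f\in\mathcal F$ *solves the learning problem* if, for all $\alpha,\nu,\delta$, some sample size independent of $D$ ensures $d_\nu(er(\hat f),\inf_f er(f))\le\alpha$ with probability at least $1-\delta$.

The main result of [1], its equation (3), is that recognition is learnable and that, for fixed $M$, a sample of size

$$m=O\left(\frac1{\alpha^2\nu}\left(\log\frac1\delta+K\log\frac1{\alpha\nu}\right)\right)\tag{1}$$

is faithful with probability at least $1-\delta$. Here $K=6k$ when image features can be matched to model features, and $K=nk$ when only the responses of $n$ receptors are seen.

### B. Previous Work on Relative Deviation Bounds

The derivation in [1] imports three results from [2]. The first bounds deviations by a capacity, using symmetrization and approximation by a cover. The second bounds the capacity by the combinatorial dimension, using a probabilistic packing argument and Sauer's lemma [4]. The third bounds the capacity of a free product. Li, Long, and Srinivasan [5] later sharpened the logarithmic factor for scalar classes by chaining, and Csikós and Mustafa [6] simplified that argument for finite set systems.

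The closest earlier work, and the most direct route known to the author, is that of Portier [7]. He avoids covers by writing a function as an integral of indicators and applying Jensen's inequality to an exponential moment. His exponent contains a square-root normalization. It therefore needs a separate convexity lemma, with restrictions on the parameters and different treatment of the two tails. To reach (1) from there, one would bound the subgraph growth function of each coordinate loss, convert to $d_\nu$, take a union bound over coordinates, and solve for $m$.

The proof below uses the fact that each side of the condition $d_\nu(r,s)\le\alpha$ is *linear* in $(r,s)$. The only convexity then needed is that of the exponential, and the two tails are symmetric. A single application of Jensen's inequality introduces the second sample, reduces real values to bits, and reduces all the coordinates to one.

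The contribution is this arrangement, and the individual devices are known. Second samples go back to Vapnik and Chervonenkis [8], and the reduction to level sets appears in [9]. Symmetrization by Jensen's inequality is used in [10] and [7], and linear offsets are used in [11] and [12]. The counting and dimension arguments are the standard proofs of results of Sauer [4] and Dudley [13]. Learnability of vector-valued classes is reduced to that of their coordinates in [14].

## II. Recognition of 3-D Objects: A Direct Analysis

### A. The Two Formulations

A view is a vector of $q$ bounded coordinates. After a shift of origin, we may take

$$Y=[0,M]^q,\qquad d_Y(y,y')=\frac1q\sum_{i=1}^q|y_i-y_i'|.\tag{2}$$

The metric is not displayed in [1], but (2) is the one that belongs to the free product construction invoked there. Other norms are treated in Section III.

*With correspondence*, a hypothesis consists of $k$ points $p_1,\dots,p_k\in\mathcal R^3$. The input is a $2\times3$ matrix $A$, representing a transformation followed by projection. The predicted view is $(Ap_1,\dots,Ap_k)$, so $q=2k$. Points and matrices are restricted so that the views remain bounded.

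*Without correspondence*, the view consists of $q=n$ receptor responses, each a superposition of contributions from $k$ features. No formula for the responses is given in [1]. The property asserted and used there is that each has combinatorial dimension $k$, and nothing more is required here.

A class $\mathcal G$ of real functions has *combinatorial dimension* at most $h$ if there are no points $x_1,\dots,x_{h+1}$ and thresholds $t_1,\dots,t_{h+1}$ for which the vectors $(\mathbf 1[g(x_j)>t_j])_j$, $g\in\mathcal G$, take all $2^{h+1}$ values. This property is unaffected by shifting or rescaling the range.

### B. Sample Size Analysis

**Theorem:** Let $\mathcal F$ be a permissible¹ family of functions into the space (2). Suppose that each coordinate class $\{f_i:f\in\mathcal F\}$ has combinatorial dimension at most $h$. Then, for every $D$, $m\ge1$, $0<\alpha<1$, and $0<\nu\le M$,

$$\Pr\{\exists f\in\mathcal F: d_\nu(\widehat{er}(f),er(f))>\alpha\}\le 2\left(\frac{2M}{\alpha^2\nu}\right)^h e^{-\alpha^2\nu m/M}.\tag{3}$$

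*Proof:* Dividing all coordinates and $\nu$ by $M$, we may assume $M=1$.

*1) The loss is an average of bits.* Let $\theta=(i,t)$ be uniform on $\{1,\dots,q\}\times[0,1]$, independent of the sample, and put

$$b_f^\theta(x,y)=\big|\mathbf 1[f_i(x)>t]-\mathbf 1[y_i>t]\big|.$$

For given $i$, this bit equals 1 on an interval of length $|f_i(x)-y_i|$. Hence $L_f(z)=\mathbf E_\theta\, b_f^\theta(z)$.

*2) The bits form few patterns.* A set $B\subseteq\{0,1\}^\ell$ *shatters* a set of positions if it realizes every pattern on them. If $B$ shatters no $h+1$ positions, then

$$|B|\le\tau^{-h}(1+\tau)^\ell\qquad(0<\tau\le1).$$

Indeed, $|B|\le1$ when $\ell=0$ or $h=0$. Otherwise, let $B'$ be the set of prefixes of length $\ell-1$, and let $B''$ consist of the prefixes with both extensions in $B$. Then $B'$ shatters no $h+1$ positions, and $B''$ shatters no $h$ positions. By induction,

$$|B|=|B'|+|B''|\le(\tau^{-h}+\tau^{1-h})(1+\tau)^{\ell-1}=\tau^{-h}(1+\tau)^\ell.$$

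Now fix $\theta$ and any $2m$ examples. The patterns of $b_f^\theta$ on these examples are those of $\mathbf 1[f_i(x)>t]$ with a fixed set of positions flipped, so they shatter no $h+1$ positions. Taking $\tau=\alpha^2\nu/2$ bounds their number by

$$N=\left(\frac2{\alpha^2\nu}\right)^h e^{\alpha^2\nu m}.$$

*3) Each pattern contributes at most one.* Define

$$w(u,v)=\exp\big(2\alpha(u-v)-2\alpha^2(u+v)\big).$$

Then $d_\nu(r,s)>\alpha$ exactly when $w(r,s)$ or $w(s,r)$ exceeds $e^{2\alpha^2\nu}$. For $u,v\in[0,1]$, the inequalities $\cosh x\le e^{x^2/2}$ and $(u-v)^2\le u+v$ give

$$\frac{w(u,v)+w(v,u)}2=e^{-2\alpha^2(u+v)}\cosh\big(2\alpha(u-v)\big)\le1.\tag{4}$$

Let $z_1',\dots,z_m'$ be a second independent sample, and set

$$W=\max_{f\in\mathcal F}\ \prod_{j=1}^m w\big(b_f^\theta(z_j),b_f^\theta(z_j')\big).$$

Since $\ln w$ is linear, step 1 and Jensen's inequality give, for every $f$,

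$$w\big(\widehat{er}(f),er(f)\big)^m=\exp\Big(\mathbf E_{\theta,z'}\sum_{j=1}^m\ln w\big(b_f^\theta(z_j),b_f^\theta(z_j')\big)\Big)\le\mathbf E_{\theta,z'}W.\tag{5}$$

Exchanging each pair $z_j,z_j'$ according to an independent fair coin leaves $\mathbf EW$ unchanged. Fix $\theta$ and the $2m$ examples before the exchanges, and let $B$ be their set of patterns $(u,v)\in\{0,1\}^m\times\{0,1\}^m$. Bound the maximum by the sum over $B$. By (4), the average of $W$ over the coins is at most

$$\sum_{(u,v)\in B}\ \prod_{j=1}^m\frac{w(u_j,v_j)+w(v_j,u_j)}2\le|B|\le N.$$

Thus $\mathbf EW\le N$. By (5) and Markov's inequality, the probability that $w(\widehat{er}(f),er(f))>e^{2\alpha^2\nu}$ for some $f$ is at most $Ne^{-2\alpha^2\nu m}$. The same holds with the arguments of $w$ reversed. Therefore

$$\Pr\{\text{the sample is not }(\alpha,\nu)\text{-faithful}\}\le2Ne^{-2\alpha^2\nu m},\tag{6}$$

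which is (3). ∎

To apply the theorem, note that an $h$-dimensional vector space of functions has combinatorial dimension at most $h$. Given $h+1$ points, there are numbers $c_j$, at least one of them positive, such that $\sum_jc_jg(x_j)=0$ for all $g$ in the space. Then $\sum_jc_j(g(x_j)-t_j)$ does not depend on $g$. This sum is positive if $g$ realizes the pattern $(\mathbf 1[c_j>0])_j$, and nonpositive if $g$ realizes the complementary pattern. So one of the two patterns is missing.

With correspondence, each coordinate of $Ap_j$ is a linear form in the three entries of one row of $A$. Hence we may take $h=3$.

Without correspondence, we may take $h=k$. The preceding argument verifies this for linear superpositions $f_i(x)=\sum_{j=1}^k a_{ij}\phi_{ij}(x)$, with fixed measurable response functions $\phi_{ij}$ and unknown weights $a_{ij}$. The theorem applies equally to nonlinear responses of combinatorial dimension at most $k$.

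It remains to read off the sample size for every $\nu>0$. If $\alpha\nu\ge M$, every sample is faithful, since $d_\nu\le M/\nu$. Otherwise, the sample is faithful with probability at least $1-\delta$ as soon as

$$m\ge\frac{9M}{\alpha^2\nu}\left(\ln\frac2\delta+2h\ln\frac{5M}{\alpha\nu}\right).\tag{7}$$

For $\nu\le M$, this follows at once from (3). For $\nu>M$, apply (3) with $(\alpha\nu/(3M),M)$ in place of $(\alpha,\nu)$. Under (7), this gives $|\widehat{er}(f)-er(f)|\le\alpha\nu$ for all $f$ with the required probability.

This proves (1), with $K=3$ in place of $6k$ and $K=k$ in place of $nk$.

¹ As in [1], this is a measurability condition. The family is indexed by an analytic subset of a compact metric space, and $f(x)$ is jointly measurable in the index and $x$. The suprema above are then measurable for the completed measures (Appendix C of [15]). Countable families of measurable functions qualify. The two linear models need no such assumption: both errors are continuous in the coefficients, by bounded convergence, so one may restrict the coefficients to a countable dense subset.

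## III. Recognition of 3-D Objects: The Learning Rule and Other Models

### A. Learning From a Faithful Sample

The usual rule now solves the learning problem: return any $\hat f$ with $\widehat{er}(\hat f)\le\inf_f\widehat{er}(f)+M/m$.

To see this, we may assume $\alpha\nu<M$. Let $m$ satisfy (7) with $\beta=\alpha/3$ in place of $\alpha$, so that in particular $M/m\le\beta\nu$. The inequality $d_\nu(r,s)\le\beta$ says that $r+\nu/2$ and $s+\nu/2$ differ by a factor of at most $\rho(\beta)=(1+\beta)/(1-\beta)$. On a $(\beta,\nu)$-faithful sample, this relation holds between consecutive terms of

$$er(\hat f),\qquad\widehat{er}(\hat f),\qquad\inf_f\widehat{er}(f),\qquad\inf_f er(f).$$

Since $\ln\rho$ is convex on $[0,1)$ and vanishes at 0, we have $\rho(\beta)^3\le\rho(\alpha)$. Hence the first and last terms are within $d_\nu$-distance $\alpha$.

### B. Other Norms and Blurred Features

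This subsection is not needed for the proof above. It shows that (1) also holds under two other readings of [1], using the familiar volume argument (see, e.g., [16]).

Suppose that the losses lie in $[0,M]$ and that the hypotheses $f_a$ are indexed by a set of diameter at most $R$ in a $K$-dimensional normed space. Suppose also that $|L_{f_a}(z)-L_{f_{a'}}(z)|\le\|a-a'\|$ for all $z$. Then, for all $\nu>0$,

$$\Pr\{\text{the sample is not }(\alpha,\nu)\text{-faithful}\}\le2\left(1+\frac{12R}{\alpha\nu}\right)^Ke^{-\alpha^2\nu m/(2M)}.\tag{8}$$

To prove this, take a maximal $\epsilon$-separated set of indices, with $\epsilon=\alpha\nu/6$. The balls of radius $\epsilon/2$ about its points have disjoint interiors and lie in a ball of radius $R+\epsilon/2$. Hence the set has at most $(1+2R/\epsilon)^K$ points.

Step 3 used only values in $[0,1]$ and a bound on the number of patterns. It therefore applies to this finite family, with $L_f/M$ in place of $b_f^\theta$. By (6), the sample is $(\alpha/2,\nu)$-faithful for the finite family, except with the probability in (8). In that case, comparison with a nearest index shows that the two errors $r,s$ of any hypothesis satisfy

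$$|r-s|\le\frac\alpha2(\nu+r+s+2\epsilon)+2\epsilon\le\alpha(\nu+r+s),$$

which proves (8).

First, let the loss in either linear model come from *any* norm, with $Y$ a set of diameter $M$. The span of $\mathcal F$ has dimension at most $3k$ with correspondence and $nk$ without. Give it the norm $\sup_x\|f(x)\|$. Then (8) holds with $R=M$ and yields (1).

Second, keep the loss (2), and let receptor $i$, located at $r_i$, report $\frac1k\sum_jG(Ap_j-r_i)$, where the points $p_j$ are unknown. Assume that $G:\mathcal R^2\to[0,M]$ is $\gamma$-Lipschitz (a Gaussian, for instance), that $\|A\|\le\lambda$, and that $\|p_j\|\le\sigma$. With the norm $\gamma\lambda\max_j\|p_j\|$, inequality (8) holds for $K=3k$ and $R=2\gamma\lambda\sigma$. For fixed $\gamma,\lambda,\sigma$, this again yields (1).

## IV. Discussion

The sample size bound of [1] has been obtained from a random threshold, a counting induction, and one exponential moment. Its proof in Section II uses no cover, packing bound, product theorem, or union bound over coordinates.

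The shorter proof also shows where the dependence on $k$ comes from. Multiplying capacities charges separately for each coordinate of a view, whereas averaging over coordinates inside Jensen's inequality costs nothing. With correspondence and the loss (2), the sufficient number of examples therefore does not grow with the number of features. Without correspondence, it is linear in $k$ and does not grow with the number of receptors, which supports the position taken in [1] that resolution is the wrong measure of visual complexity.

These two improvements concern the averaged loss with a fixed coordinate range. They do not assert that every feature is located accurately. Nor do they conflict with the growth in $k$ seen in the simulations of [1], which measure the classification error of a different algorithm.
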